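# A Short Proof of Self-regularization in Identification of Over-parameterized ARX Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** Du, Liu, Weitze, and Ozay gave a finite-sample bound showing that ordinary least squares (OLS) recovers a stable AutoRegressive eXogenous (ARX) model from one trajectory, even if the fitted orders exceed the true ones. We give a short proof of their theorem, with its original constants and conditions on the trajectory length $T$. We append the noise to the regressor matrix as an extra column and whiten the result. A variance computation and one application of Gaussian concentration show that this matrix is nearly an isometry, and the OLS error can be read off its Gram matrix. The proof uses no sub-sampling, decoupling, covering argument, martingale inequality, or union bound. It also removes every factor of $\log T$ from the bound.

## I. Introduction

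The orders of an ARX model are seldom known, so one often fits more lags than necessary. Du et al. [1] proved that OLS tolerates this: its error is $\mathcal O(1/\sqrt T)$ up to logarithms, and the surplus coefficients tend to zero without a penalty. They call this *self-regularization*. Their proof splits the trajectory into interleaved sub-trajectories and replaces each by a surrogate with independent rows. It then bounds the Gram matrix and the noise term of each surrogate, together with the two errors caused by the replacement.

Other finite-sample analyses also proceed in several stages. The streamlined treatment of ARX models in [2] combines the Hanson–Wright inequality, a decoupling inequality, a covering of the sphere, and a self-normalized martingale bound. For Gaussian autoregressions, [3] uses blocking, covering, and the martingale bound, while [4] uses a Lyapunov equation, three deviation lemmas, and the martingale bound. The recent work [5] reduces the problem to one tail event for stacked noise vectors, but needs a mixing-time argument and blocking. The short information-theoretic argument in [6] controls the expected error over a finite or discretized hypothesis class, and does not give a tail bound for unconstrained OLS.

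Closest to our approach is that of Jedra and Proutiere [7] for fully observed stable systems. They show that the whitened regressor matrix is nearly an isometry, using Hanson–Wright and a covering, and then treat the noise by a separate self-normalized martingale argument.

**Contributions:** We prove a bound (Theorem 1) that implies the main theorem of [1] as stated there (Corollary 1). Two observations shorten the argument.

- The noise is uncorrelated with the regressors. If it is included as a column, a single near-isometry statement controls both the Gram matrix and the noise term. This removes the martingale argument.
- The distortion of this matrix is a Lipschitz function of the driving Gaussian variables, and a trace identity bounds its mean. This removes the covering and all blocking.

The only result we import is the textbook concentration inequality for Lipschitz functions of independent Gaussians. It already underlies the bounds for i.i.d. Gaussian matrices on which [1] draws.

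The individual devices are known. Whitening by the expected Gram matrix and bounding the noise-to-trajectory map follow [7]. Treating singular values as Lipschitz functions is classical [8] and has been applied to linear systems in [9], [10]. Appending the right-hand side of a regression and bounding the distortion by a Frobenius second moment come from randomized linear algebra [11]–[13]. Our contribution is to combine them into a complete proof for dependent ARX data.

**Organization:** Section II fixes the setting and Section III illustrates the idea. Section IV states and proves the single-trajectory result. For completeness, Section V recovers the multiple-trajectory theorem of [1].

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\underline\lambda(\cdot)$ for the least eigenvalue. We set $\underline\sigma(\mathbf G)^2:=\underline\lambda(\mathbf G\mathbf G^\intercal)$. As in [1, Prop. 1], this is nonzero exactly when $\mathbf G$ has full row rank. Throughout, $\delta\in(0,1)$ and $\ell:=\log(1/\delta)$.

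### A. ARX Basics

The data follow

$$y_t=\sum_{i=1}^{n_\alpha}\alpha_iy_{t-i}+\sum_{i=1}^{n_\beta}\beta_iu_{t-i}+\eta_{t-1}.\tag{1}$$

All signals vanish before a fixed time $t_0\le1$, which covers the start from rest in [1]. For $t\ge t_0$ we have $u_t=\sigma_u\nu_t$ and $\eta_t=\sigma_\eta\xi_t$, where the $\nu_t,\xi_t$ ($t\in\mathbb Z$) are independent standard Gaussians.

Let $n:=\max(n_\alpha,n_\beta)\ge1$ and pad the coefficients with zeros up to index $n$. Let $\mathbf A\in\mathbb R^{n\times n}$ be the companion matrix with ones on the subdiagonal and last column $[\alpha_n,\dots,\alpha_1]^\intercal$. Put $\mathbf B:=[\beta_n,\dots,\beta_1]^\intercal$ and $\mathbf C:=[0,\dots,0,1]$. The Markov parameters are $g_k^u:=\mathbf C\mathbf A^{k-1}\mathbf B$ and $g_k^\eta:=\mathbf C\mathbf A^{k-1}\mathbf C^\intercal$ for $k\ge1$, and zero for $k\le0$. Solving (1) gives

$$y_t=\sum_{k\ge1}\big(g_k^uu_{t-k}+g_k^\eta\eta_{t-k}\big).\tag{2}$$

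Let $\rho^\star$ be the spectral radius of $\mathbf A$. For $\rho\in[\rho^\star,1)$, define $\tau:=\sup_{k\ge0}\|\mathbf A^k\|/\rho^k$ if $\rho^\star>0$, and $\tau:=\sum_{k=0}^{n-1}\|\mathbf A^k\|$ if $\rho^\star=0$. In both cases,

$$1\le\sum_{k\ge0}\|\mathbf A^k\|\le\frac{\tau}{1-\rho}.\tag{3}$$

### B. Over-parameterized OLS Estimator

Fix $\bar n_\alpha\ge n_\alpha$ and $\bar n_\beta\ge n_\beta$, let $\bar n:=\bar n_\alpha+\bar n_\beta$, and define

$$\begin{aligned}\boldsymbol\theta&:=[\alpha_{1:n_\alpha},0_{1\times(\bar n_\alpha-n_\alpha)},\beta_{1:n_\beta},0_{1\times(\bar n_\beta-n_\beta)}]^\intercal,\\ \mathbf z_t&:=[y_{t-1},\dots,y_{t-\bar n_\alpha},u_{t-1},\dots,u_{t-\bar n_\beta}]^\intercal.\end{aligned}$$

Let $\mathbf Z:=[\mathbf z_1,\dots,\mathbf z_T]^\intercal$, $\mathbf Y:=[y_1,\dots,y_T]^\intercal$, and $\boldsymbol\xi:=[\xi_0,\dots,\xi_{T-1}]^\intercal$. Whenever $\mathbf Z^\intercal\mathbf Z$ is invertible, the estimator $\hat{\boldsymbol\theta}:=(\mathbf Z^\intercal\mathbf Z)^{-1}\mathbf Z^\intercal\mathbf Y$ satisfies

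$$\hat{\boldsymbol\theta}-\boldsymbol\theta=\sigma_\eta(\mathbf Z^\intercal\mathbf Z)^{-1}\mathbf Z^\intercal\boldsymbol\xi.\tag{4}$$

This includes the case $t_0=1$, where $\eta_0=0$ but also $\mathbf z_1=0$.

### C. Two Gaussian Facts

Let $\mathbf w$ be a standard Gaussian vector. If $f$ is $\epsilon$-Lipschitz in the Euclidean norm, then by [14, Thm. 5.6],

$$\mathbb P\big(f(\mathbf w)>\mathbb Ef(\mathbf w)+\epsilon\sqrt{2\ell}\big)\le\delta.\tag{5}$$

Also, for every square matrix $\mathbf Q$,

$$\operatorname{Var}(\mathbf w^\intercal\mathbf Q\mathbf w)\le2\|\mathbf Q\|_{\mathrm F}^2.\tag{6}$$

To see (6), replace $\mathbf Q$ by its symmetric part, which does not increase the Frobenius norm. Then diagonalize and use $\operatorname{Var}(w_i^2)=2$.

## III. A Simple Illustrative Example

This section is motivation only. Fit $y_t=\alpha y_{t-1}+\beta u_{t-1}+\eta_{t-1}$ with $\bar n_\alpha=\bar n_\beta=2$, taking $t_0=-1$ and $\sigma_\eta>0$. Moving $\boldsymbol\theta$ along $\mathbf v=[-1,\alpha,0,\beta]^\intercal$ leaves the transfer function from $u$ to $y$ unchanged. The noise nevertheless excites this direction, since $\mathbf v^\intercal\mathbf z_t=-\eta_{t-2}$.

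Put $\mathbf x:=-[\xi_{-1},\dots,\xi_{T-2}]^\intercal/\sqrt T$ and $\mathbf e:=\boldsymbol\xi/\sqrt T$. Least squares on the line $\boldsymbol\theta+c\mathbf v$ selects

$$\hat c=\frac{\mathbf x^\intercal\mathbf e}{\|\mathbf x\|^2}=\frac{\|\mathbf x+\mathbf e\|^2-\|\mathbf x-\mathbf e\|^2}{4\|\mathbf x\|^2}.$$

The vectors $\mathbf x$ and $\mathbf e$ are strongly dependent. However, the three lengths on the right are $(2/\sqrt T)$-Lipschitz in the $\xi_t$, with mean squares $2$, $2$, and $1$. One therefore expects $\hat c=\mathcal O(1/\sqrt T)$. The proof below controls the lengths of all linear combinations of the regressors and the noise at once.

## IV. Single-trajectory Case

**Assumption 1:** The model is stable, that is, $\rho^\star<1$.

Let $\mathbf G^u(h)$ and $\mathbf G^\eta(h)$ be the $\bar n_\alpha\times h$ Toeplitz matrices with $(i,j)$ entries $g^u_{j-i+1}$ and $g^\eta_{j-i+1}$. Following [1], define three matrices with $\bar n$ rows:

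$$\mathbf G_0:=\begin{bmatrix}[\,0_{\bar n_\alpha\times1}\ \ \mathbf G^u(\max(\bar n_\alpha,\bar n_\beta-1))\,]&\mathbf G^\eta(\bar n_\alpha)\\ [\,\mathbf I_{\bar n_\beta}\ \ 0\,]&0\end{bmatrix},$$

$$\mathbf G_1:=\begin{bmatrix}[\,0_{\bar n_\alpha\times1}\ \ \mathbf G^u(\bar n+n)\,]\\ [\,\mathbf I_{\bar n_\beta}\ \ 0\,]\end{bmatrix},\qquad \mathbf G_2:=\begin{bmatrix}\mathbf G^\eta(\bar n_\alpha)\\0\end{bmatrix}.$$

Table I lists the remaining quantities. The first two are those of [1].

**TABLE I: Notation for a single trajectory**

| Symbol | Definition |
|---|---|
| $\underline\lambda_0$ | $\max\big(\underline\sigma(\mathbf G_0)^2\min(\sigma_u^2,\sigma_\eta^2),\ \underline\sigma(\mathbf G_1)^2\sigma_u^2+\underline\sigma(\mathbf G_2)^2\sigma_\eta^2\big)$ |
| $\sigma_{u,\eta}$ | $(\sigma_u^2\lVert\mathbf B\rVert^2+\sigma_\eta^2)^{1/2}$ |
| $s$ | $\tau\sigma_{u,\eta}/(1-\rho)$ |
| $S$ | $\max(s,\sigma_u)$ |
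| $\kappa$ | $S^2/\underline\lambda_0$ |

We assume $\tau<\infty$ and $\underline\lambda_0>0$, since otherwise the theorem of [1] has no content. The second condition holds for all fitted orders when $\sigma_u,\sigma_\eta>0$. Indeed, $\mathbf G^\eta(\bar n_\alpha)$ is triangular with diagonal entries $g_1^\eta=1$, so the first $\bar n_\beta$ and last $\bar n_\alpha$ columns of $\mathbf G_0$ form an invertible matrix.

**Theorem 1 (OLS Error, Single Trajectory):** Under Assumption 1, let $\rho\in[\rho^\star,1)$ and suppose

$$T\ge16\kappa\bar n(2\bar n+\ell)+2\bar n+1.\tag{7}$$

Then, with probability at least $1-\delta$, the matrix $\mathbf Z^\intercal\mathbf Z$ is invertible and

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le75\,\frac{\sigma_\eta S}{\underline\lambda_0}\sqrt{\frac{\bar n(2\bar n+\ell)}{T}}.\tag{8}$$

To state the theorem of [1], write $\sigma_{\mathrm m}:=\max(\sigma_{u,\eta},\sigma_u)$. Its constants are

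$$\begin{gathered}L:=\Big\lceil\frac{\log T}{\log(1/\rho)}\Big\rceil+2\bar n-1,\qquad C_o:=\frac{192\sigma_{\mathrm m}^2}{\underline\lambda_0},\qquad \underline T_1:=4L\log\frac{8L}\delta+2L,\\ \underline T_{\underline\lambda,1}:=\Big(\frac{640\bar n\tau^2\sigma_{u,\eta}\sigma_{\mathrm m}\log(8T/\delta)}{(1-\rho)^2\underline\lambda_0}\Big)^2,\qquad \underline T_{\underline\lambda,2}:=16L\log\frac{4L}\delta+\frac{32\bar n\tau^2\sigma_{\mathrm m}^2L}{(1-\rho)^2\underline\lambda_0}.\end{gathered}$$

**Corollary 1 (Theorem 1 of [1]):** Under Assumption 1, let $\rho\in[\rho^\star,1)$, $\sigma_u>0$, and $T\ge\max(\underline T_1,\underline T_{\underline\lambda,1},\underline T_{\underline\lambda,2})$. Then, with probability at least $1-\delta$,

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le\frac{C_o\tau}{1-\rho}\cdot\frac{\sigma_\eta}{\sigma_u}\sqrt{\frac{\bar n\log(T/\rho^{2\bar n})}{T\log(1/\rho)}}\,\log\frac{36T}\delta.\tag{9}$$

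Here $\log(T/\rho^{2\bar n})/\log(1/\rho)=2\bar n+\log T/\log(1/\rho)$, and the last quotient is read as $0$ when $\rho=0$. Thus (9) carries an explicit factor at least linear in $\bar n$, and (8) loses nothing in the order. Condition (7) is weaker than the hypothesis of the corollary, and (8) has no factor of $\log T$.

The following proposition holds the two estimates on the dynamics that we need. Let $\mathbf w$ be the standard Gaussian vector that stacks $\mathbf w_t:=[\nu_t,\xi_t]^\intercal$ for $t_0-1\le t\le T-1$.

**Proposition 1:**

- (a) Each column of $\mathbf Z$ equals $\mathbf M\mathbf w$ for a deterministic $\mathbf M$, with $\|\mathbf M\|\le s$ for output columns and $\|\mathbf M\|\le\sigma_u$ for input columns.
- (b) $\mathbb E[\mathbf z_t\mathbf z_t^\intercal]\succeq\underline\lambda_0\mathbf I$ for all $t\ge2\bar n+2$.
- (c) $\underline\lambda_0\le S^2$. If $\bar n_\alpha\ge1$, then also $\underline\lambda_0\le s^2$.

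*Proof:* (a) The claim for inputs is immediate. The $k$th term of (2) is either zero or $\mathbf h_k^\intercal\mathbf w_{t-k}$, where $\mathbf h_k:=[\sigma_ug_k^u,\sigma_\eta g_k^\eta]^\intercal$ has norm at most $\sigma_{u,\eta}\|\mathbf A^{k-1}\|$. For fixed $k$, different rows of an output column use different blocks of $\mathbf w$, so these terms form a vector of norm at most $\|\mathbf h_k\|\|\mathbf w\|$. Sum over $k$ and use (3).

(b) By (2), $\mathbf z_t$ is a linear combination of independent inputs and noises.

- The columns of $\mathbf G_1$ are the coefficients of $u_{t-1},\dots,u_{t-1-\bar n-n}$.
- The columns of $\mathbf G_2$ are the coefficients of $\eta_{t-2},\dots,\eta_{t-1-\bar n_\alpha}$.
- $\mathbf G_0$ consists of some columns of $\mathbf G_1$ and all columns of $\mathbf G_2$.

Since $n\le\bar n$, all these time indices are at least $1\ge t_0$. Dropping the contributions of the other variables gives

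$$\mathbb E[\mathbf z_t\mathbf z_t^\intercal]\succeq\sigma_u^2\mathbf G_1\mathbf G_1^\intercal+\sigma_\eta^2\mathbf G_2\mathbf G_2^\intercal\succeq\min(\sigma_u^2,\sigma_\eta^2)\mathbf G_0\mathbf G_0^\intercal,$$

which yields both terms in the definition of $\underline\lambda_0$.

(c) By (b), every coordinate of $\mathbf z_{2\bar n+2}$ has variance at least $\underline\lambda_0$. By (a), which holds for every $T$, outputs have variance at most $s^2$ and inputs at most $\sigma_u^2$. ∎

### A. Special Cases

Theorem 1 includes the three special cases considered in [1].

*AR Case:* If $\bar n_\beta=0$ and $\sigma_u=0<\sigma_\eta$, then $\underline\lambda_0=\underline\sigma(\mathbf G_2)^2\sigma_\eta^2>0$. The bound (8) applies directly, since it does not divide by $\sigma_u$.

*FIR Case:* If $\bar n_\alpha=0$, then $\mathbf G_0\mathbf G_0^\intercal=\mathbf G_1\mathbf G_1^\intercal=\mathbf I$ and $\mathbf G_2$ has no columns. Hence $\underline\lambda_0=\sigma_u^2$.

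*Noise-free Case:* If $\sigma_\eta=0$ and $\underline\lambda_0=\underline\sigma(\mathbf G_1)^2\sigma_u^2>0$, then (8) gives exact recovery. The vector $\boldsymbol\xi$ is then an auxiliary Gaussian vector, and the proof is unchanged.

### B. Proof of Theorem 1

The only probabilistic step is the next lemma. It assumes no independence between rows or between columns.

**Lemma 1:** Let $\mathbf V=[\mathbf M_1\mathbf w,\dots,\mathbf M_m\mathbf w]$, where $\mathbf w$ is standard Gaussian and the $\mathbf M_i$ are deterministic with $\|\mathbf M_i\|\le S$. Suppose $\boldsymbol\Omega:=\mathbb E[\mathbf V^\intercal\mathbf V]\succeq\mu\mathbf I$ with $\mu>0$, and put $\mathbf W:=\mathbf V\boldsymbol\Omega^{-1/2}$. Then, with probability at least $1-\delta$,

$$f(\mathbf w):=\max_{\|\mathbf v\|=1}\big|\,\|\mathbf W\mathbf v\|-1\,\big|\ \le\ \gamma:=2S\sqrt{m(m+\ell)/\mu}.$$

*Proof:* Let $\epsilon:=S\sqrt{m/\mu}$. The matrix $\mathbf W$ is linear in $\mathbf w$, and $\|\mathbf W\|\le\|\mathbf V\|_{\mathrm F}/\sqrt\mu\le\epsilon\|\mathbf w\|$. Hence $f$ is $\epsilon$-Lipschitz.

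Write the columns of $\mathbf W$ as $\mathbf P_i\mathbf w$, and let $\mathbf K:=\mathbb E[\mathbf W\mathbf W^\intercal]=\sum_i\mathbf P_i\mathbf P_i^\intercal$. Since $\mathbb E[\mathbf W^\intercal\mathbf W]=\mathbf I_m$, we have $\operatorname{tr}\mathbf K=m$. Since $\mathbf W\mathbf W^\intercal\preceq\mathbf V\mathbf V^\intercal/\mu$, we have $\mathbf K\preceq\sum_i\mathbf M_i\mathbf M_i^\intercal/\mu\preceq\epsilon^2\mathbf I$. Using $|a-1|\le|a^2-1|$ for $a\ge0$, and then (6),

$$\begin{aligned}\mathbb Ef^2&\le\mathbb E\|\mathbf W^\intercal\mathbf W-\mathbf I\|_{\mathrm F}^2=\sum_{i,j}\operatorname{Var}(\mathbf w^\intercal\mathbf P_i^\intercal\mathbf P_j\mathbf w)\\&\le2\sum_{i,j}\|\mathbf P_i^\intercal\mathbf P_j\|_{\mathrm F}^2=2\operatorname{tr}(\mathbf K^2)\le2m\epsilon^2.\end{aligned}$$

By (5), $f\le\epsilon(\sqrt{2m}+\sqrt{2\ell})\le\gamma$ with probability at least $1-\delta$. ∎

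**Appending the noise:** Take $\mathbf V:=[\mathbf Z,\ S\boldsymbol\xi]$, so that $m=\bar n+1\le2\bar n$, and let $\boldsymbol\Sigma:=\mathbb E[\mathbf Z^\intercal\mathbf Z]$. The columns of $\mathbf V$ satisfy the norm condition of Lemma 1 by Proposition 1(a). Because $\xi_{t-1}$ is independent of $\mathbf z_t$, we have $\mathbb E[\mathbf Z^\intercal\boldsymbol\xi]=0$. Parts (b) and (c) then give

$$\boldsymbol\Omega=\begin{bmatrix}\boldsymbol\Sigma&0\\0&S^2T\end{bmatrix}\succeq\mu\mathbf I,\qquad\mu:=(T-2\bar n-1)\underline\lambda_0.$$

Thus $\mathbf W=[\mathbf X,\mathbf e]$ with $\mathbf X:=\mathbf Z\boldsymbol\Sigma^{-1/2}$ and $\mathbf e:=\boldsymbol\xi/\sqrt T$. By (7),

$$\gamma^2\le8S^2\bar n(2\bar n+\ell)/\mu\le1/2.\tag{10}$$

**Bounding the error:** On the event of Lemma 1, the eigenvalues of

$$\mathbf W^\intercal\mathbf W=\begin{bmatrix}\mathbf X^\intercal\mathbf X&\mathbf X^\intercal\mathbf e\\\mathbf e^\intercal\mathbf X&\mathbf e^\intercal\mathbf e\end{bmatrix}$$

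lie in $[(1-\gamma)^2,(1+\gamma)^2]$. Its two upper blocks therefore satisfy

$$\mathbf X^\intercal\mathbf X\succeq(1-\gamma)^2\mathbf I\succeq\tfrac1{12}\mathbf I,\qquad\|\mathbf X^\intercal\mathbf e\|\le\|\mathbf W^\intercal\mathbf W-(1+\gamma^2)\mathbf I\|\le2\gamma.$$

In particular, $\mathbf Z^\intercal\mathbf Z$ is invertible. By (4) and (10),

$$\begin{aligned}\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|&=\sigma_\eta\sqrt T\,\big\|\boldsymbol\Sigma^{-1/2}(\mathbf X^\intercal\mathbf X)^{-1}\mathbf X^\intercal\mathbf e\big\|\\&\le24\gamma\sigma_\eta\sqrt{T/\mu}\ \le\ 24\sqrt8\,\frac{\sigma_\eta S}{\mu}\sqrt{T\bar n(2\bar n+\ell)}.\end{aligned}$$

Finally, (7) and $\kappa\ge1$ give $T-2\bar n-1\ge32\bar n^2\ge10(2\bar n+1)$, so $\mu\ge T\underline\lambda_0/1.1$. Since $24\sqrt8\cdot1.1<75$, (8) follows. ∎

### C. Proof of Corollary 1

It remains only to compare constants. By (3), $S\le\tau\sigma_{\mathrm m}/(1-\rho)$.

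**Trajectory length:** If $s^2\ge\underline\lambda_0$, then

$$\underline T_{\underline\lambda,1}\ge\big(640\,\bar n\,sS(2+\ell)/\underline\lambda_0\big)^2\ge640^2\kappa\bar n^2(2+\ell)^2,$$

whereas the right side of (7) is at most $18\kappa\bar n^2(2+\ell)$.

If $s^2<\underline\lambda_0$, then $\bar n_\alpha=0$ by Proposition 1(c). This is the FIR case, so $\underline\lambda_0=\sigma_u^2=S^2$ and $\kappa=1$. As $L\ge\bar n$,

$$\underline T_{\underline\lambda,2}\ge16\bar n(\log4+\ell)+32\bar n^2\ge16\bar n(2\bar n+\ell)+2\bar n+1.$$

So (7) holds in both cases.

**Error bound:** Since $\sigma_{\mathrm m}\ge\sigma_u$ and $\log(36T/\delta)\ge1+\ell$, the right side of (9) is at least

$$192\,\frac{\sigma_\eta S}{\underline\lambda_0}\sqrt{\frac{2\bar n^2}{T}}\,(1+\ell).$$

This dominates the right side of (8), because $\bar n(2\bar n+\ell)\le2\bar n^2(1+\ell)^2$. ∎

## V. Multiple-trajectory Case

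Now take $N$ independent trajectories with $t_0\le0$. Let $\mathbf Z$, $\mathbf Y$, and $\boldsymbol\xi$ stack the $N$ copies of $\mathbf z_T^\intercal$, $y_T$, and $\xi_{T-1}$, so that (4) still holds. Stability is not assumed.

Suppose $\sigma_u,\sigma_\eta>0$ and $T\ge\max(\bar n_\alpha,\bar n_\beta)+1$. The invertible submatrix of $\mathbf G_0$ found in Section IV then consists of coefficients in $\mathbf z_T$ of variables with nonnegative time indices. Hence $\boldsymbol\Sigma_{\mathbf z}:=\mathbb E[\mathbf z_T\mathbf z_T^\intercal]\succ0$. The following bound comes from the classical computation behind Hotelling's distribution [15, Ch. 5].

**Theorem 2 (OLS Error, Multiple Trajectories):** In this setting, if $N\ge\max(4\bar n,8\ell)$, then with probability at least $1-\delta$,

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le\frac{4\sigma_\eta\big(\sqrt{\bar n}+\sqrt{2\log(2/\delta)}\big)}{\sqrt{N\underline\lambda(\boldsymbol\Sigma_{\mathbf z})}}.\tag{11}$$

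*Proof:* The matrix $\mathbf X:=\mathbf Z\boldsymbol\Sigma_{\mathbf z}^{-1/2}$ has i.i.d. standard Gaussian entries, has full column rank almost surely, and is independent of $\boldsymbol\xi$. By (4), $\hat{\boldsymbol\theta}-\boldsymbol\theta=\sigma_\eta\boldsymbol\Sigma_{\mathbf z}^{-1/2}\mathbf r$, where $\mathbf r\sim\mathcal N(0,(\mathbf X^\intercal\mathbf X)^{-1})$ given $\mathbf X$.

Thus $\|\mathbf r\|^2$ has the law of $\mathbf g^\intercal(\mathbf X^\intercal\mathbf X)^{-1}\mathbf g$ for an independent standard Gaussian $\mathbf g\in\mathbb R^{\bar n}$. By rotation invariance of $\mathbf X$, this is the law of $\|\mathbf g\|^2/R$, where $R:=1/[(\mathbf X^\intercal\mathbf X)^{-1}]_{11}$. The variable $R$ is the squared distance from the first column of $\mathbf X$ to the span of the others. It is therefore chi-squared with $N-\bar n+1\ge3N/4$ degrees of freedom, and

$$\mathbb P(R\le N/16)\le e^{N/8}\,\mathbb Ee^{-2R}\le e^{N/8}5^{-3N/8}\le e^{-3N/8}\le e^{-\ell-1}\le\delta/2.$$

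By (5), $\|\mathbf g\|\le\sqrt{\bar n}+\sqrt{2\log(2/\delta)}$ except with probability $\delta/2$. Together these give (11). ∎

Theorem 2 of [1] assumes $N\ge4\big(\sqrt{\operatorname{tr}(\boldsymbol\Sigma_{\mathbf z})/\underline\lambda(\boldsymbol\Sigma_{\mathbf z})}+\sqrt{2\ell}\big)^2$, which implies our condition on $N$. Its error bound is

$$\frac{16\sigma_\eta\sqrt{(1+\bar n)\|\boldsymbol\Sigma_{\mathbf z}\|\log(18/\delta)}}{\underline\lambda(\boldsymbol\Sigma_{\mathbf z})\sqrt N}.$$

This follows from (11), since $\|\boldsymbol\Sigma_{\mathbf z}\|\ge\underline\lambda(\boldsymbol\Sigma_{\mathbf z})$ and, by Cauchy–Schwarz, $\sqrt{\bar n}+\sqrt{2\log(2/\delta)}\le\sqrt{2(1+\bar n)\log(18/\delta)}$.

## VI. Conclusions and Future Works

The single-trajectory theorem of [1] rests on three properties. The data are a bounded linear image of a Gaussian vector, the regressors have nondegenerate covariance, and each noise sample is uncorrelated with its regressor. Given these, one concentration inequality for the augmented matrix proves the theorem, and over-parameterization needs no separate argument.

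Our proof uses Gaussianity and strict stability, as does [1]. The longer arguments in [2], [5], [7] allow more general noise and give a sharper dependence on dimension, and [2], [3] also cover marginal stability. It would be useful to know how many of these extensions can be obtained from the augmented matrix alone.

## References

[1] Z. Du, Z. Liu, J. Weitze, and N. Ozay, "Sample complexity analysis and self-regularization in identification of over-parameterized ARX models," in *61st IEEE Conference on Decision and Control (CDC)*, 2022.

[2] I. Ziemann, A. Tsiamis, B. Lee, Y. Jedra, N. Matni, and G. J. Pappas, "A tutorial on the non-asymptotic theory of system identification," arXiv:2309.03873, 2023.

[3] I. Ziemann, "A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes," arXiv:2212.09508, 2022.

[4] R. A. González and C. R. Rojas, "A finite-sample deviation bound for stable autoregressive processes," in *Learning for Dynamics and Control*, 2020, pp. 191–200.

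[5] X. Yang and S. Shin, "Learning linear systems under heavy-tailed noise: A non-asymptotic analysis from a single trajectory," arXiv:2610.00637, 2026.

[6] I. Ziemann, "A short information-theoretic analysis of linear auto-regressive learning," arXiv:2409.06437, 2024.

[7] Y. Jedra and A. Proutiere, "Finite-time identification of stable linear systems: Optimality of the least-squares estimator," in *59th IEEE Conference on Decision and Control (CDC)*, 2020, pp. 996–1001.

[8] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

[9] M. A. Naeem, "Learning and concentration for high dimensional linear Gaussians: An invariant subspace approach," arXiv:2304.01708, 2023.

[10] M. A. Naeem, A. Khazraei, and M. Pajic, "From spectral theorem to statistical independence with application to system identification," arXiv:2310.10523, 2023.

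[11] D. P. Woodruff, "Sketching as a tool for numerical linear algebra," arXiv:1411.4357, 2014.

[12] X. Meng and M. W. Mahoney, "Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression," arXiv:1210.3135, 2012.

[13] J. Nelson and H. L. Nguyen, "OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings," arXiv:1211.1002, 2012.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[15] T. W. Anderson, *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.
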